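# Minimally Invasive Randomization Is Enough: Fast Convergence of Retraining on FairPairs Votes

Claude

*Autonomous unpublished manuscript*

## Abstract

FairPairs obtains preferences that are free of presentation bias, but only between neighboring results. It therefore appears to need a separate exploration strategy before it can correct a poor ranking quickly. We prove that it does not. Suppose an engine repeatedly deploys a uniformly random ranking among those with the least training error. Its expected number of misordered pairs then falls geometrically, at a rate independent of the number $n$ of documents. It finds the ideal ranking in $O(\log n)$ deployments, which is optimal. From any partial order of prior knowledge, its Bayesian regret is within an absolute constant of that of the best possible strategy. We then show that an engine that only ever deploys its best guess converges in $O(\log^3 n)$ deployments. Both guarantees hold for every click model that satisfies the FairPairs inequality.

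## Introduction

A search engine that learns from clicks works in a loop. It deploys a ranking, logs clicks, retrains and deploys again. Radlinski and Joachims (2006) showed how to make the logs reliable at little cost to users. Their FairPairs algorithm randomly exchanges neighboring results, and the resulting votes favor the more relevant neighbor despite presentation bias.

They also proved that a learner minimizing training error recovers the ideal ranking once *every* pair of documents has been compared often enough. A deployed list tests only $n-1$ of the $\binom n2$ pairs. To reach the others they suggested inserting random documents, and they left efficient exploration as an open problem. Such insertions give up the main attraction of the method, which is that no result moves by more than one rank.

In this paper we show that retraining brings the right pairs together by itself. We study two ways of choosing a list when many rankings fit the votes equally well.

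The first deploys a random error minimizer. We prove that the total expected error of all its deployments is at most a constant times the least possible expected error of the *first* deployment (Theorem 1). Thus even an engine that is told the ideal ranking after one deployment does better by only a constant factor.

The second orders documents by their average rank over the error minimizers. It makes no attempt to explore, and users always see the engine's best guess up to one rank. It still converges in $O(\log^3 n)$ deployments (Theorem 2). By contrast, deploying the error minimizer nearest to the current list takes $\Theta(n)$.

We first discuss earlier work, then describe the click model and the loop. We analyze the loop with exact answers, comment on its implementation, and finally transfer the guarantees to noisy clicks.

## Exploration Alternatives

Earlier work obtains comparisons in at least three ways. The first is deliberate exploration. Radlinski and Joachims (2007) promote an informative pair to the top of the list. TopRank (Lattimore *et al.* 2018) and PairRank (Jia *et al.* 2021) shuffle blocks of documents whose order is uncertain. Sorting networks need only $O(\log n)$ rounds of disjoint comparisons (Ajtai, Komlós, & Szemerédi 1983), but they choose these comparisons without regard to the quality of a displayed list.

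The second is local improvement. Raman *et al.* (2013) combine FairPairs with a perceptron. BubbleRank (Li *et al.* 2019) exchanges neighbors once the evidence is sufficient, and its analysis pays a separate waiting period for each initially misordered pair. Repairing all observed errors at once is known as pop-stack sorting. It takes at most $n-1$ rounds (Ungar 1982), and at least $0.503n$ for almost all permutations (Lichev 2022).

The third uses the rankings consistent with current knowledge. Kahn and Saks (1984) showed that these always contain a balanced pair, which they found among elements of similar average rank. Kahn and Linial (1991) gave a proof by the Brunn–Minkowski inequality, and much sharper results on the best pair are now known (Aires & Kahn 2025; Aires 2026). Bei, Chen, and Zhang (2013) propose the average-rank order and receive one misordered pair in reply, which sorts in $O(n\log n)$ rounds. Emamjomeh-Zadeh and Kempe (2017) and Alon, Moran, and Moran (2026) treat unreliable replies.

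This last line is the closest to ours, but it guarantees only a constant amount of information per round. We must show that many neighboring pairs are informative at once, and that their answers are not too redundant. To our knowledge, no polylogarithmic bound was known for either of our rules. The first rule is an instance of Thompson (1933) sampling.

## Presentation Bias

Fix a query with $n\ge2$ documents of distinct relevance. Let $R_a$ be the rank of document $a$ in the ideal ranking $R$.

Given a list, FairPairs groups it into consecutive pairs, starting at the first or second position with equal probability. It flips each pair independently with probability $1/2$. A click on the lower result of a pair is a vote for that result over its partner.

Click probabilities may depend on the whole list, on the user and on the past. Clicks may also be correlated. We need only the following.

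**Assumption 1 (FairPairs Margin).** *There is a $\gamma>0$ such that the following holds for every user and history. Fix two documents in neighboring positions, and fix the rest of the list. The lower position is clicked with probability at least $\gamma$ greater when it holds the more relevant of the two documents than when it holds the other.*

This is the inequality that Radlinski and Joachims derive from their two behavioral assumptions, with its margin made explicit.

## The Retraining Loop

We represent knowledge by a partial order $P$ on the documents. Let $L(P)$ be the set of rankings consistent with $P$. A pair is *undecided* if $P$ does not order it.

**Assumption 2 (Prior Knowledge).** *The ideal ranking is uniform on $L(P_0)$ for a known, arbitrary partial order $P_0$.*

When $P_0$ is empty this is no restriction. Relabeling the documents at random makes our guarantees hold for every fixed ideal ranking.

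We begin with an example. Suppose that deploying $(1,2,3,4)$ shows that 2 beats 1, 2 beats 3, and 4 beats 3. Five rankings fit these answers. The one nearest the old list is $(2,1,4,3)$, and it tests only one undecided pair. The average ranks of documents $1,\dots,4$ over the five rankings are $3.2,\,1.4,\,3.6,\,1.8$. The best guess is therefore $(2,4,1,3)$, which tests all three undecided pairs. Table 1 gives the general procedure.

> Start with $\mathcal M=L(P_0)$. For $t=0,1,2,\dots$
> 1. Choose a list $\tau_t$ by one of two rules.
>    - **Sample:** draw $\tau_t$ uniformly from $\mathcal M$.
>    - **Average:** sort by average rank over $\mathcal M$, breaking ties arbitrarily.
> 2. Answer $N$ queries by applying FairPairs to $\tau_t$.
> 3. Let $\mathcal M$ be the members of $L(P_0)$ that violate the fewest votes so far.

Table 1: The retraining loop.

We first study the *exact loop*, in which step 2 reveals the true order of every pair of neighbors in $\tau_t$. Adding these answers to $P_t$ gives $P_{t+1}$, and $\mathcal M$ becomes $L(P_{t+1})$. The lists depend on $R$ only through earlier answers. Hence, given the history, $R$ is uniform on $L(P_t)$.

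**Definition 1.** *The error $\mathrm{err}(\tau)$ is the number of pairs that $\tau$ and $R$ order differently. For $R$ uniform on $L(P)$, the uncertainty of a pair and of $P$ are*
$$u_{ab}=\min\{\Pr(R_a<R_b),\Pr(R_b<R_a)\},\qquad K(P)=\sum_{\{a,b\}}u_{ab}.$$

Any list chosen with knowledge $P$ has expected error at least $K(P)$. So every strategy has total expected error at least $K(P_0)$.

**Definition 2.** *Fix a longest chain of $P$. The documents outside it are loose, and $m(P)$ is their number.*

Every undecided pair contains a loose document, and $P$ determines $R$ exactly when $m(P)=0$.

The choice among error minimizers matters. Every member of $L(P_{t+1})$ must reverse each maximal run of wrongly ordered neighbors in $\tau_t$, and reversing just these runs is consistent with all the answers. Deploying the nearest minimizer is therefore pop-stack sorting, which needs $\Theta(n)$ deployments when $P_0$ is empty.

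## Theoretical Analysis

We use four published facts.

- **F1** (Stanley 1981). For $R$ uniform on $L(P)$, the sequence $\Pr(R_a=k)$ is log-concave in $k$. Its support is an interval, so its tail sums are also log-concave.
- **F2** (Prékopa and Grünbaum; see Lovász & Vempala 2007). A nonconstant linear function of a uniform point in a convex body has log-concave density, distribution function and survival function. It exceeds its mean with probability at least $1/e$.
- **F3** (Edelman, Hibi, & Stanley 1989). For every antichain $A$ of $P$, we have $\sum_{a\in A}|L(P-a)|\le |L(P)|$.
- **F4** (Holevo 1973). Let $\rho_F$ be a positive semidefinite matrix of trace one, depending on a finite random variable $F$. Given $F$, draw $O$ from a fixed orthonormal basis, choosing $z$ with probability $z^*\rho_Fz$. Then $I(F;O)\le S(E\rho_F)-ES(\rho_F)$, where $S(\rho)=-\mathrm{tr}(\rho\ln\rho)$.

### Pairs and Documents

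Let $R$ be uniform on $L(P)$. Independently draw $n$ uniform points from $[0,n+1]$, and let $X_a$ be the $R_a$-th smallest. Then $X$ is uniform on the convex set of points of $[0,n+1]^n$ that respect $P$. For a pair $a,b$, write
$$D=R_b-R_a,\qquad Y=X_b-X_a,\qquad d=d_{ab}=E|D|\in[1,n],\qquad u=u_{ab}.$$
The variables $Y$ and $D$ have the same sign, and $E[Y\mid R]=D$. In particular, $E|Y|=d$.

The first lemma says how often an undecided pair is adjacent, and how much its answer reveals.

**Lemma 1.** *Let $a,b$ be undecided, and let $F$ be a function of $R$ that determines their order. Then:*

*(a) $\Pr(|D|=1)\ge u/(5d)$.*

*(b) Conditioned on either sign of $D$, the mean of $|D|$ is at most $10d$.*

*(c) $\mathrm{Var}\,E[D\mid F]\ge ud^2/2$.*

*(d) If $1/(80d)\le\theta\le1/(40d)$, then $\mathrm{Var}\,E[\sin\theta Y\mid F]\ge u/51200$.*

*Proof.* We may assume that $u=\Pr(Y<0)$. Let $f$ and $G$ be the density and distribution function of $Y$. Zero is interior to the support, so $f$ is continuous there. Log-concavity gives $G(y)\le u\exp(yf(0)/u)$ for all $y$. Markov's inequality gives $G(4d)\ge3/4$. Since $u\le1/2$,
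$$f(0)\ge \frac{u\ln(3/2)}{4d}\ge\frac u{10d}.$$

Given $D=j\ge1$, the variable $Y/(n+1)$ has the $\mathrm{Beta}(j,n+1-j)$ distribution. Its density at zero is $n$ for $j=1$ and zero otherwise. Hence $f(0)\le\Pr(D=1)$, and likewise $f(0)\le\Pr(D=-1)$. This proves (a).

Let $\alpha_+$ and $\alpha_-$ be the two conditional means in (b). They are also the conditional means of $|Y|$. We have $\alpha_+\le2d$ and
$$u\alpha_-=\int_{-\infty}^0G\le u^2/f(0)\le10ud.$$
This proves (b).

Since $F$ determines the sign of $D$, every bounded variable $Z$ satisfies
$$\mathrm{Var}\,E[Z\mid F]\ge\frac u2\big(E[Z\mid D>0]-E[Z\mid D<0]\big)^2.\tag{1}$$
Taking $Z=D$ and using $\alpha_++\alpha_-\ge d$ proves (c).

For (d), let $W$ be $|Y|$ conditioned on one sign, and let $\alpha$ be its mean. Its survival function $Q$ is log-concave with $Q(0)=1$, so $Q(x+y)\le Q(x)Q(y)$. Integrating over $x,y\ge0$ gives $EW^2\le2\alpha^2$. Since $\sin x\ge x-x^2$ for $x\ge0$, and $\theta\alpha\le1/4$, we get $E\sin\theta W\ge\theta\alpha/2$. For $Z=\sin\theta Y$, the difference in (1) is therefore at least $\theta d/2\ge1/160$. □

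The next lemma says that loose documents prevent positions from being predictable.

**Lemma 2.** *For each document $a$, let $A_a$ be an event that either specifies the rank of $a$ or specifies the document immediately after $a$. Then $\sum_a(1-\Pr(A_a))\ge m(P)$.*

*Proof.* Deleting $a$ maps $A_a$ injectively into $L(P-a)$, so $\Pr(A_a)\le|L(P-a)|/|L(P)|$. Grouping documents by the length of the longest chain ending at them partitions $P$ into $n-m(P)$ antichains. Applying F3 to each gives $\sum_a\Pr(A_a)\le n-m(P)$. □

Let $\nu_a$ be an integer median of $R_a$. Put $h_a=E|R_a-\nu_a|$ and $v_a=\mathrm{Var}\,R_a$. With $\phi(v)=\sqrt{1+v}-1$, define
$$H=\sum_ah_a,\qquad \Psi(P)=\sum_a\phi(v_a).$$
We will measure progress by $\Psi$, so we need to compare it with the other quantities.

**Lemma 3.** *For every $a$ we have $h_a/5\le\phi(v_a)\le2h_a$. If $\ell\ge\max(1,h_a)$ and $\lambda\ge0$, then*
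$$\Pr(|R_a-\nu_a|\ge\lambda\ell)\le2^{1-\lambda/5}.$$
*Moreover, $m(P)\le H\le4K(P)$.*

*Proof.* Let $Q(k)=\Pr(R_a\ge\nu_a+k)$. By F1 and $Q(0)\ge1/2$,
$$Q(j+k)\le2Q(j)Q(k)\qquad(j,k\ge0).\tag{2}$$
For $Z=(R_a-\nu_a)_+$, summing (2) over $j,k\ge1$ gives $EZ(Z-1)\le4(EZ)^2$. The lower tail is symmetric. Hence $v_a\le h_a+4h_a^2$, and so $\phi(v_a)\le2h_a$.

Let $R'$ be an independent copy of $R$. A median minimizes mean absolute deviation, so $h_a\le\sqrt{v_a}$ and $h_a\le E|R_a-R'_a|$. Ranks are integers, so the latter is at most $E(R_a-R_a')^2=2v_a$. The lower bound now follows from $\min(\sqrt v,2v)\le5\phi(v)$.

For $k=\lceil4\ell\rceil\le5\ell$, Markov's inequality gives $Q(k)\le1/4$. By (2), $Q(ik)\le2^{-i-1}$ for $i\ge1$. Adding the lower tail and taking $i=\lfloor\lambda/5\rfloor$ proves the tail bound, which is trivial for $\lambda<5$.

Lemma 2 gives $m(P)\le\sum_a\Pr(R_a\ne\nu_a)\le H$. Finally, $|R_a-R_a'|$ is at most the number of pairs containing $a$ on which $R$ and $R'$ disagree (Diaconis & Graham 1977). They disagree on $a,b$ with probability at most $2u_{ab}$, so $H\le4K(P)$. □

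### Deploying a Random Minimizer

Two kinds of pair teach us little. One has an answer that is nearly certain. The other consists of two documents that move together, so that their order says little about where either belongs. We now show that such pairs can never hold most of the uncertainty.

Give each undecided pair an *owner*. If one of its documents has $h\ge1$, the owner is one with the larger $h$. Otherwise the owner is a loose document of the pair. Put $\ell_a=1+h_a$, and let $\ell_{ab}$ be this value for the owner of $a,b$. In both cases $h_a,h_b\le\ell_{ab}$.

**Lemma 4.** *There are absolute constants $C_1$ and $\epsilon>0$ such that $K(P)\le3C_1H$, and the pairs with $u_{ab}\ge\epsilon$ and $d_{ab}\ge\epsilon\ell_{ab}$ contribute at least half of $K(P)$.*

*Proof.* There are at most $m(P)+H\le2H$ owners. The sum $M$ of $\ell_a$ over owners therefore satisfies $M\le3H\le12K(P)$.

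Fix an owner $a$ and write $\ell=\ell_a$. For $j\ge1$, consider the pairs $a,b$ that it owns with
$$(j-1)\ell\le|\nu_a-\nu_b|<j\ell.$$
With probability at least $1/2$, such a document $b$ has rank within $(j+2)\ell$ of $\nu_a$. There are at most $7j\ell$ such ranks, each holding one document. So there are at most $14j\ell$ such pairs.

For $a$ and $b$ to appear opposite to the order of their medians, one of them must deviate from its median by at least $(j-1)\ell/2$. Lemma 3 gives $u_{ab}\le2^{2-(j-1)/10}$, which holds trivially when $j=1$. Summing over $j$ and over owners,
$$\sum_{\{a,b\}}\sqrt{u_{ab}}\le C_1M,\qquad C_1=\sum_{j\ge1}28j\,2^{-(j-1)/20}.$$
This proves the first claim. It also shows that pairs with $u_{ab}<\epsilon$ contribute at most $\sqrt\epsilon\,C_1M$ to $K(P)$.

If $d_{ab}\le x$, then $b$ is within $2x$ ranks of $a$ with probability at least $1/2$. At most $4x$ other documents can be that close at once, so at most $8x$ documents $b$ have $d_{ab}\le x$. Pairs with $d_{ab}<\epsilon\ell_{ab}$ thus contribute at most $4\epsilon M$. It remains to choose $\epsilon$ with $12(\sqrt\epsilon\,C_1+4\epsilon)\le1/2$. □

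Our first theorem follows because a random consistent list makes enough of the remaining pairs adjacent.

**Theorem 1.** *There are absolute constants $c>0$ and $C$ such that, for every $n$ and $P_0$, the exact loop with the Sample rule satisfies*
$$E\,\mathrm{err}(\tau_t)\le C(1-c)^tK(P_0),\qquad \Pr(m(P_t)>0)\le C(1-c)^tK(P_0).$$
*Its total expected error is therefore at most $C/c$ times that of any strategy. With probability at least $1-\delta$, it determines $R$ within $O(\log(n/\delta))$ deployments.*

*Proof.* Fix the current order $P$ and a list $\tau$. Let $F$ be the answers for $\tau$, let $P'$ be the resulting order, and put $g_a=\mathrm{Var}\,E[R_a\mid F]$. The expected new variance of $R_a$ is $v_a-g_a$. The function $\phi$ is concave, and Lemma 3 gives $\phi'(v_a)\ge1/(4\ell_a)$. Hence
$$\Psi(P)-E[\Psi(P')\mid\tau]\ge\sum_a\frac{g_a}{4\ell_a}.\tag{3}$$

For undecided neighbors $a,b$ in $\tau$, Lemma 1(c) gives
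$$2g_a+2g_b\ge\mathrm{Var}\,E[R_b-R_a\mid F]\ge u_{ab}d_{ab}^2/2.$$
We have $\ell_a,\ell_b\le2\ell_{ab}$, and each document has at most two neighbors. The right side of (3) is therefore at least the sum of $u_{ab}d_{ab}^2/(64\ell_{ab})$ over the undecided neighbors in $\tau$.

Under Sample, $\tau$ is an independent copy of $R$. Lemma 1(a) then bounds the probability that a pair is adjacent in $\tau$. Averaging over $\tau$ and applying Lemmas 4 and 3,
$$\Psi(P)-E\Psi(P')\ge\sum_{a,b\text{ undecided}}\frac{u_{ab}^2d_{ab}}{320\,\ell_{ab}}\ge\frac{\epsilon^2}{640}K(P)\ge\frac{\epsilon^2}{5120}\Psi(P).$$

Thus $E\Psi(P_t)\le(1-c)^t\Psi(P_0)$ with $c=\epsilon^2/5120$. The same two lemmas give $K\le15C_1\Psi$ and $\Psi\le8K$, so
$$EK(P_t)\le120C_1(1-c)^tK(P_0).$$
The theorem follows from $E\,\mathrm{err}(\tau_t)\le2EK(P_t)$, $m(P_t)\le4K(P_t)$ and $K(P_0)\le n^2$. □

The number of deployments is optimal up to a constant. Each deployment returns $n-1$ bits. When $P_0$ is empty, succeeding with probability $1/2$ after $T$ deployments requires $2^{(n-1)T}\ge n!/2$. Any rule for the exact loop therefore needs $T\ge(1-o(1))\log_2n$.

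### Deploying the Best Guess

The Average rule chooses neighbors deterministically, so Lemma 1(a) no longer applies. We argue instead that its list always contains much uncertainty, and that no sequence of lists can do so for long.

Let $V(P,\tau)$ be the sum of $u_{ab}$ over the neighbors in $\tau$. Every list has $V(P,\tau)\le m(P)$, because at most $2m(P)$ of its neighboring pairs are undecided. The next lemma shows that the best guess is within a constant factor of this maximum. It is a counting counterpart of the averaging arguments by which Kahn and Saks (1984) and Aires and Kahn (2025) find one balanced pair.

**Lemma 5.** *Suppose $E[R_b-R_a]>-1/2$ whenever $b$ immediately follows $a$ in $\tau$. Then $V(P,\tau)\ge m(P)/160$.*

*Proof.* Write $\tau=(a_1,\dots,a_n)$, and set $R_{a_0}=0$ and $R_{a_{n+1}}=n+1$. For $0\le k\le n$, let $D_k=R_{a_{k+1}}-R_{a_k}$. Let $u_k$ be the uncertainty of that pair, with $u_0=u_n=0$. We claim that
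$$\Pr(D_k\ne1)\le2E(D_k-1)+160u_k.\tag{4}$$
We omit the index $k$ and consider three cases.

If $u=0$, then $D$ has constant sign, which must be positive. So $\Pr(D\ne1)\le E(D-1)$.

If $u\ge1/40$, the right side of (4) is at least $-3+4=1$.

If $0<u<1/40$, Lemma 1(b) shows that the less likely sign contributes at most $10ud<d/4$ to $d=E|D|$. That sign is negative, since otherwise $ED<-d/2\le-1/2$. Put $J=E(D-1)_+$. Then $3d/4\le ED_+\le J+1$, so
$$ED_-\le10ud\le J/3+14u.$$
It follows that $E(D-1)=J-ED_--u\ge2J/3-15u$. Since $\Pr(D\ne1)\le J+u$, we obtain (4).

Now sum (4) over $k$. The left side is at least $m(P)$ by Lemma 2. On the right, $\sum_k(D_k-1)=0$. □

Many uncertain answers need not carry many bits, because they may be strongly correlated. The next lemma bounds their total in spite of this. It adapts the measurement along a matching that Kerenidis and de Wolf (2004) used for locally decodable codes.

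**Lemma 6.** *There is an absolute constant $C_2$ such that, for every $P_0$ and every rule for choosing lists in the exact loop,*
$$E\sum_{t\ge0}V(P_t,\tau_t)\le C_2\,m(P_0)\log^2n.$$

*Proof.* Let $U$ be the loose documents of $P_0$, and assume that $m=|U|\ge1$. We keep $U$ and its complementary chain fixed throughout. Pairs within the chain contribute nothing.

*Pairs with one document in $U$.* For $a\in U$, let $Z_a$ be the number of chain documents that precede $a$ in $R$. It determines the order of $a$ and any chain document $b$. Testing $a,b$ therefore lowers the expected conditional entropy of $Z_a$ by at least the entropy of the answer, which is at least $2u_{ab}$ bits.

Since $a$ has at most two neighbors, the decrease in one deployment is at least the sum of $u_{ab}$ over its neighbors in the chain. The initial entropy is at most $\log_2n$. These pairs thus contribute at most $m\log_2n$ in total.

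*Pairs within $U$.* Let $\Theta=\{2^{-j}/40:0\le j\le\lceil\log_2n\rceil\}$. For $\theta\in\Theta$, define the vector $\psi=(e^{i\theta X_a})_{a\in U}$ and the matrix
$$\rho_t^\theta=\frac1m\,E[\psi\psi^*\mid\text{history before deployment }t].$$
These matrices are positive semidefinite with trace one, so $0\le S(\rho_t^\theta)\le\ln m$. They form a martingale in $t$.

Condition on the history and on $\tau_t$. Let $F$ be the new answers, and put $\Delta_t^\theta=S(\rho_t^\theta)-ES(\rho_{t+1}^\theta)$. The neighboring pairs of $\tau_t$ that lie within $U$ split into two matchings. Fix one of them.

Let $\mathbf e_a$ denote the coordinate vectors. Form an orthonormal basis from $(\mathbf e_a\pm i\mathbf e_b)/\sqrt2$ for each matched pair $a,b$, and $\mathbf e_a$ for each unmatched document. Apply F4 to $\rho_{t+1}^\theta$ in this basis. The two vectors of a matched pair are drawn with probabilities
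$$\frac{1\pm y_{ab}}m,\qquad y_{ab}=E[\sin\theta(X_b-X_a)\mid F].$$
Each remaining vector is drawn with probability $1/m$. Write $\mathrm{kl}$ for the divergence between Bernoulli distributions. Then F4 and Pinsker's inequality give
$$\Delta_t^\theta\ge\sum_{a,b\text{ matched}}\frac2m\,E\,\mathrm{kl}\Big(\frac{1+y_{ab}}2\,\Big\|\,\frac{1+Ey_{ab}}2\Big)\ge\frac1m\sum_{a,b\text{ matched}}\mathrm{Var}\,y_{ab}.$$

By Lemma 1(d), every undecided matched pair has $\mathrm{Var}\,y_{ab}\ge u_{ab}/51200$ for some $\theta\in\Theta$. Adding the two matchings, pairs within $U$ contribute at most $102400\,m\sum_\theta\Delta_t^\theta$ to $V(P_t,\tau_t)$. After taking expectations, the sum over $t$ telescopes to at most $102400\,m|\Theta|\ln m$. □

Together, the two lemmas force the number of loose documents to halve at regular intervals.

**Theorem 2.** *For every $n$ and $P_0$, the exact loop with the Average rule determines $R$ within $O(\log^2n\,\log(n/\delta))$ deployments with probability at least $1-\delta$. Given the history, each list has expected error at most $e-1$ times that of the best possible list. The total expected error is $O(\log^3n)\,K(P_0)$.*

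*Proof.* Let $B=\lceil160C_2\log^2n\rceil$. Applying Lemmas 5 and 6 from time $s$ onward gives
$$E\Big[\sum_{t\ge s}m(P_t)\,\Big|\,\text{history before }s\Big]\le B\,m(P_s).\tag{5}$$
The sequence $m(P_t)$ never increases, so $Em(P_{s+2B})\le Em(P_s)/2$. Hence $\Pr(m(P_{2Bk})>0)\le n2^{-k}$, which proves the first claim.

If the list puts $a$ before $b$, then $E[X_b-X_a]\ge0$. By F2, the pair is misordered with probability $p\le1-1/e$. Thus $p\le(e-1)\min(p,1-p)$, and the list has expected error at most $(e-1)K(P_t)$.

Since $\min(p,1-p)$ is concave, $EK(P_t)\le K(P_0)$. We use this for the first $T=2B\lceil\log_2n\rceil$ deployments. For the rest we use $K\le nm$, inequality (5) and $Em(P_T)\le m(P_0)/n$. These give $\sum_{t\ge T}EK(P_t)\le Bm(P_0)\le4BK(P_0)$. □

## Practical Considerations

Given the answers, both rules can be implemented in polynomial time. A uniform member of $L(P)$ can be drawn in expected time $O(n^3\log n)$ (Huber 2006). Polynomially many such draws estimate every average rank to within $1/5$ with high probability. That accuracy satisfies Lemma 5, so the bound on deployments in Theorem 2 is unaffected.

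The rules can also be mixed. By (3), no list increases $\Psi$ in expectation. An engine that uses Sample with probability $\eta$, and Average otherwise, converges in $O(\eta^{-1}\log(n/\delta))$ deployments.

The analysis has limits. It needs a positive click margin at every rank, so it concerns a candidate list that users sometimes read to the end. It treats one recurring query, and does not cover generalization across queries through features. The constants in our proofs are far too large to predict behavior on short lists, and we report no experiments.

## Learning Convergence

We now return to the loop of Table 1. With logarithmically many queries per deployment, it behaves like the exact loop.

**Theorem 3.** *Under Assumptions 1 and 2, run $T$ deployments with $N=\lceil32\gamma^{-2}\ln(nT/\delta)\rceil$ queries each. With probability at least $1-\delta$, the lists and sets of error minimizers coincide with those of the exact loop.*

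*In particular, with probability at least $1-1/n$, the ideal ranking is the unique error minimizer after $O(\gamma^{-2}\log^2n)$ queries under Sample, and after $O(\gamma^{-2}\log^4n)$ queries under Average.*

*Proof.* Fix a deployment and a pair of neighbors in its list. Score a query $+1$ if it gives a vote for the more relevant of the two over the other, $-1$ for the opposite vote, and $0$ otherwise.

FairPairs groups the two documents together with probability $1/2$. It then shows their two orders with equal probability, independently of its other flips. By Assumption 1, the score has conditional mean at least $\gamma/4$. The Azuma–Hoeffding inequality shows that the $N$ scores have a positive sum except with probability $\exp(-N\gamma^2/32)\le\delta/(nT)$.

By a union bound, with probability at least $1-\delta$ every tested pair has a strict majority in the true direction in every deployment. A ranking in $L(P_0)$ then minimizes the number of violated votes exactly when it orders all tested pairs correctly. So $\mathcal M=L(P_t)$ throughout, and the two loops agree when they use the same random choices. The query bounds follow from Theorems 1 and 2, taking $\delta=1/(2n)$ there and here. □

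## Conclusions

We have shown that comparisons between neighbors suffice to learn a ranking quickly, without inserting documents or designing a separate experiment. Deploying a random error minimizer is optimal up to constants, both in the worst-case number of deployments and in total expected error from every partial order. Deploying the best guess loses at most polylogarithmic factors. Two questions remain open: whether the best guess also converges in $O(\log n)$ deployments, and whether similar bounds hold for linear ranking functions with arbitrary features.
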